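# A Short Derivation of the Corrected Bias of the Ridge-type AIC in Multivariate Regression for Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastava and Kubokawa (2010) approximated the bias of the Akaike information criterion based on a ridge-type covariance estimator. The setting is a correctly specified normal multivariate regression with a fixed number of regressors, where the ratio of dimension to sample size tends to a limit in $(0,1)$. Their theorem is false as printed: a sign must be reversed, and a condition on the inverse covariance matrix is missing. We prove the corrected theorem and its double ridge extension by a short argument using one resolvent expansion, one block inversion and chi-square moments. Neither exact mixed Wishart moments nor limit theorems for eigenvalues are needed. For a model with at least one regressor, our condition is necessary and sufficient for the theorem's two corrected expansions to hold together at the stated rate.

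*Key words and phrases:* Akaike information criterion, bias correction, large dimension, multivariate linear regression model, ridge-type estimator, Wishart distribution.

## 1 Introduction

Let $Y$ be an $n\times p$ matrix of responses following the multivariate linear regression model

$$Y=X\beta+U, \tag{1}$$

where $X$ is a known $n\times k$ matrix of rank $k$ and the rows of $U$ are independent $\mathcal N_p(0,\Sigma)$ with $\Sigma$ positive definite. We assume that this candidate model contains the true one, and write $\beta,\Sigma$ for the true values. Put $\widehat\beta=(X'X)^{-1}X'Y$ and $S=(Y-X\widehat\beta)'(Y-X\widehat\beta)$. For a constant $c_n\ge0$, the ridge-type estimator of $\Sigma$ is

$$\widehat\Sigma_\lambda=n^{-1}(S+\hat\lambda I),\qquad \hat\lambda=c_n\operatorname{tr}S/(np). \tag{2}$$

Let $f$ denote the normal density of the model and $Z$ an independent copy of $Y$. The Akaike information and the bias to be corrected are

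$$AI_\lambda=-2E\log f(Z\mid X\widehat\beta,\widehat\Sigma_\lambda),\qquad \Delta_\lambda=AI_\lambda-E[-2\log f(Y\mid X\widehat\beta,\widehat\Sigma_\lambda)]. \tag{3}$$

For $c_n=0$ the bias is known exactly; see Bedrick and Tsai (1994) and Fujikoshi and Satoh (1997). Srivastava and Kubokawa (2010), hereafter SK, treated $c_n=O(n^{-\delta})$, $\delta\ge0$, when

$$k\text{ is fixed},\qquad (n,p)\to\infty,\qquad p/n\to c\in(0,1). \tag{4}$$

That $k$ is fixed is implicit in SK, who select from a given list of regressors. Their main result is their Theorem 2.1, which they deduce from its double ridge extension, their Theorem 2.3. All references to SK concern the discussion paper. I have not seen the 2012 journal version, which may differ.

SK expand $(S+\hat\lambda I)^{-1}$ and evaluate $E[\operatorname{tr}S\operatorname{tr}S^{-1}]$ and $E[\operatorname{tr}S\operatorname{tr}\Sigma S^{-2}]$ by nested triangular decompositions. For the remainder they invoke the theorem of Bai and Yin (1993), which does not by itself bound the required expectation. I know of no other proof. Expansions for related ridge-type problems were given by Kubokawa, Hyodo and Srivastava (2013) and Kubokawa and Inoue (2014). General moment formulas, based on the Weingarten calculus, were given by Matsumoto (2012) and Collins, Matsumoto and Saad (2012).

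We keep SK's resolvent expansion and replace their moment calculations and remainder estimate, using two observations.

- The mixed moments are needed only to relative accuracy $O(1/n)$. To that accuracy $\hat\lambda$ can be replaced by its mean, because the diagonal of a standard Wishart matrix $W$ is independent of its correlation matrix.
- A trace inequality bounds the remainders by diagonal entries of $W^{-2}$ and $W^{-3}$. One block inversion gives both the main terms and these bounds.

The individual tools are known. The two Wishart independence properties we use are textbook facts (Muirhead, 1982), and the means in Lemma A.1 are classical (Haff, 1979; von Rosen, 1988). The trace inequality is due to Bourin and Fujii; see Furuichi, Kuriyama and Yanagi (2010, Lemma 1.5). The calculation for a ridge estimator of $\beta$ is the one behind the $C_L$ statistic of Mallows (1973). We include the short proofs of all of these.

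The theorems are stated in Section 2, which also explains why SK's statement must be corrected. They are proved in Section 3, with two lemmas in the Appendix. Section 4 contains concluding remarks.

## 2 Bias of the ridge-type criteria

### 2.1 Ridge-type AIC

Write $a_j=\operatorname{tr}(\Sigma^j)/p$, and define

$$L=\frac{c_n(n-k)}{p(n-k-p-1)}\operatorname{tr}\Sigma\operatorname{tr}\Sigma^{-1},\qquad \varepsilon_n=c_na_1a_{-1}+c_n^2a_1^2a_{-2}. \tag{5}$$

For $0\le h\le k$, put

$$D_h=\frac{np(p+1+2h)}{n-k-p-1},\qquad \gamma_h=\frac{(n-k+2h)(n-k)}{(n-p)^2}.$$

Throughout, $n$ is sufficiently large, and $\Sigma$, $X$, $\beta$ may vary with $n$.

**Theorem 2.1** *Assume* (1) *and* (4). *Then, uniformly in $\Sigma$, $X$, $\beta$ and $c_n\ge0$,*

$$\Delta_\lambda=\frac{np(p+1+2k)}{n-k-p-1}-\Big\{\frac{(n+k)(n-k)}{(n-p)^2}-1\Big\}L+O(\varepsilon_n), \tag{6}$$

$$E[\hat\lambda\operatorname{tr}\widehat\Sigma_\lambda^{-1}]=L+O(\varepsilon_n). \tag{7}$$

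*Consequently the criterion*

$$AIC_\lambda=np\log2\pi+n\log|\widehat\Sigma_\lambda|+\operatorname{tr}(\widehat\Sigma_\lambda^{-1}S)+D_k-(\gamma_k-1)\hat\lambda\operatorname{tr}\widehat\Sigma_\lambda^{-1} \tag{8}$$

*satisfies $E[AIC_\lambda]=AI_\lambda+O(\varepsilon_n)$.*

Since $a_{-1}^2\le a_{-2}$, the remainders have SK's order $O(n^{-\delta})$ whenever $c_n=O(n^{-\delta})$ and $a_1^2a_{-2}$ is bounded. No separate bound on the extreme eigenvalues of $\Sigma$ is assumed.

### 2.2 An extension to the double ridge criterion

For a constant $\tau\ge0$, let $H=X(X'X+\tau I)^{-1}X'$ and $h=\operatorname{tr}H\in[0,k]$. Define $AI_{\lambda,\tau}$ and $\Delta_{\lambda,\tau}$ by replacing $X\widehat\beta$ with $HY$ in (3), leaving $\widehat\Sigma_\lambda$ unchanged.

**Theorem 2.2** *Assume* (1) *and* (4). *Then, uniformly in $\Sigma$, $X$, $\beta$, $c_n\ge0$ and $\tau\ge0$,*

$$\Delta_{\lambda,\tau}=D_h-(\gamma_h-1)L+O(\varepsilon_n). \tag{9}$$

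*Hence $-2\log f(Y\mid HY,\widehat\Sigma_\lambda)+D_h-(\gamma_h-1)\hat\lambda\operatorname{tr}\widehat\Sigma_\lambda^{-1}$ estimates $AI_{\lambda,\tau}$ with bias $O(\varepsilon_n)$.*

Apart from the sign and the remainder, this differs from SK's Theorem 2.3 in having $2h-k$ where they have $(1-\tau^2)\operatorname{tr}H^2$. The reason is that the factor $\tau^2\operatorname{tr}H^2$ in their (32) should be $\tau^2\operatorname{tr}(X'X+\tau I)^{-2}$.

### 2.3 Why the corrections are necessary

SK state (6) with $+(\gamma_k-1)L$ in place of $-(\gamma_k-1)L$. They give both (6) and (7) the remainder $O(n^{-\delta})$, assuming of $\Sigma$ only that $a_1$ has a positive finite limit. There are two counterexamples with their choice $c_n=n/p$, $\delta=0$.

*The sign.* For $\Sigma=I$ we have $\varepsilon_n=O(1)$, $L\sim n/(1-c)$ and $\gamma_k\to(1-c)^{-2}>1$. By Theorem 2.1, the printed formula is wrong by a term of order $n$. The slip is visible in SK's proof, where the bias is $I_1-I_2+I_3$ but $I_2$ enters their (36) with a plus sign.

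*The condition.* For $\Sigma=\operatorname{diag}(n^{-3},1,\dots,1)$ we have $a_1\to1$, and $L$ is of order $n^3$. But $\hat\lambda\operatorname{tr}\widehat\Sigma_\lambda^{-1}\le np$ always, so (7) cannot hold with remainder $O(1)$.

The next theorem shows that nothing true has been lost in the corrected statement.

**Theorem 2.3** *Assume* (1) *and* (4) *with $k\ge1$, and let $\delta\ge0$.*

(i) *Formulas* (6) *and* (7) *both hold with remainder $O(n^{-\delta})$ if and only if $\varepsilon_n=O(n^{-\delta})$.*

(ii) *With SK's sign in* (6), *both hold with remainder $O(n^{-\delta})$ if and only if $L=O(n^{-\delta})$. In that case $\varepsilon_n=O(n^{-\delta})$, so they follow from Theorem* 2.1.

## 3 Proofs of the main results

Put $m=n-k$, $q=m-p$ and $N=m+2h$. Under (4), each of $m,p,q,N$ is of exact order $n$, and $L/n$ is of exact order $c_na_1a_{-1}$. We write $\|\xi\|_s=(E|\xi|^s)^{1/s}$.

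### 3.1 Proofs of Theorems 2.1 and 2.2

Taking $\tau=0$ gives $h=k$ and turns (9) into (6). The claims about the criteria follow by substituting (7) into (9). It therefore suffices to prove (7) and (9).

*Step 1: the exact bias.* Let $P=X(X'X)^{-1}X'$, $M=(P-H)X\beta$ and $Z=X\beta+U_0$. Then

$$Z-HY=U_0+M-HU,\qquad Y-HY=(I-P)U+\{M+(P-H)U\}.$$

The two parts of $Y-HY$ have orthogonal column spaces. Also $S=U'(I-P)U\sim\mathcal W_p(\Sigma,m)$ is independent of $(PU,U_0)$, and $HP=H$. Hence

$$\begin{aligned}E[(Z-HY)'(Z-HY)\mid S]&=M'M+(n+\operatorname{tr}H^2)\Sigma,\\ E[(Y-HY)'(Y-HY)\mid S]&=S+M'M+(k-2h+\operatorname{tr}H^2)\Sigma.\end{aligned}$$

Subtracting gives $\Delta_{\lambda,\tau}=E\operatorname{tr}[\widehat\Sigma_\lambda^{-1}(N\Sigma-S)]$.

After an orthogonal transformation we may take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Set

$$W=\Sigma^{-1/2}S\Sigma^{-1/2}\sim\mathcal W_p(I,m),\qquad B=\hat\lambda\Sigma^{-1},\qquad T=E[\hat\lambda\operatorname{tr}\widehat\Sigma_\lambda^{-1}].$$

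Since $\operatorname{tr}(\widehat\Sigma_\lambda^{-1}S)+\hat\lambda\operatorname{tr}\widehat\Sigma_\lambda^{-1}=np$, we have

$$T=np-nE\operatorname{tr}[W(W+B)^{-1}],\qquad \Delta_{\lambda,\tau}=NnE\operatorname{tr}(W+B)^{-1}-np+T. \tag{10}$$

*Step 2: one expansion for both traces.* The identity

$$(W+B)^{-1}=W^{-1}-W^{-1}BW^{-1}+W^{-1}B(W+B)^{-1}BW^{-1}$$

gives, for $r=1,2$,

$$\operatorname{tr}[W^{2-r}(W+B)^{-1}]=\operatorname{tr}W^{1-r}-\operatorname{tr}(BW^{-r})+R_r, \tag{11}$$

where $R_r=\operatorname{tr}[W^{-r}B(W+B)^{-1}B]$. As $0\le(W+B)^{-1}\le W^{-1}$,

$$0\le R_r\le\operatorname{tr}(W^{-r}BW^{-1}B)\le\operatorname{tr}(B^2W^{-r-1}). \tag{12}$$

For the last inequality, let $b_{ij}$ be the entries of $B$ in an orthonormal basis in which $W^{-1}=\operatorname{diag}(x_1,\dots,x_p)$. The difference of the two sides is then $\frac12\sum_{i,j}b_{ij}^2(x_i^r-x_j^r)(x_i-x_j)\ge0$.

*Step 3: expectations.* Let $\mu_r=E(W^{-r})_{ii}$. Since $\hat\lambda=(c_n/np)\sum_j\sigma_jw_{jj}$ with $w_{jj}\sim\chi^2_m$, we have $E\hat\lambda=c_na_1m/n$, and $\|\hat\lambda\|_4=O(c_na_1)$ by Minkowski's inequality. Lemma A.2 gives

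$$(1-2r/m)\,\mu_rE\hat\lambda\le E[\hat\lambda(W^{-r})_{ii}]\le\mu_rE\hat\lambda\qquad(r=1,2). \tag{13}$$

Divide by $\sigma_i$ and sum over $i$. By Lemma A.1, $L=n\mu_1(E\hat\lambda)\operatorname{tr}\Sigma^{-1}$, so

$$E\operatorname{tr}(BW^{-r})=\theta_r\frac{\mu_r}{\mu_1}\frac Ln\qquad\text{for some }\theta_r\in[1-2r/m,\,1]. \tag{14}$$

By (12), the Cauchy–Schwarz inequality and Lemma A.1,

$$0\le ER_r\le\sum_i\sigma_i^{-2}\|\hat\lambda\|_4^2\,\|(W^{-r-1})_{ii}\|_2=O(n^{-r}c_n^2a_1^2a_{-2}). \tag{15}$$

Inserting (11) and (14) into (10), and noting that $np(N\mu_1-1)=D_h$, we obtain the identities

$$T=\theta_1L-nER_1,\qquad \Delta_{\lambda,\tau}=D_h-\gamma^*L+T+NnER_2, \tag{16}$$

where

$$\gamma^*=N\theta_2\frac{\mu_2}{\mu_1}=\frac{\theta_2N(m-1)}{q(q-3)}.$$

Now $\theta_1=1+O(1/n)$ and $\gamma^*=\gamma_h+O(1/n)$. The quantities $L/n$, $nER_1$ and $NnER_2$ are all $O(\varepsilon_n)$. This proves (7) and (9). ■

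### 3.2 Proof of Theorem 2.3

Here $\tau=0$. Sufficiency in (i) is Theorem 2.1. For (ii), let $L=O(n^{-\delta})$. Then $c_na_1a_{-1}=O(n^{-1-\delta})$, and $a_{-2}\le pa_{-1}^2$ gives $\varepsilon_n=O(n^{-\delta})$. Changing the sign in (6) costs only $O(L)$.

For necessity, suppose that $T=L+O(n^{-\delta})$. Since $\theta_1\le1$, (16) gives

$$0\le nER_1\le L-T=O(n^{-\delta}).$$

By (11), $R_1=\operatorname{tr}\varphi(\hat\lambda S^{-1})$, where $\varphi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$. The diagonal entries of a symmetric matrix are averages of its eigenvalues, with doubly stochastic weights. Applying Jensen's inequality to these averages and then to the expectation, and using (13), we get

$$ER_1\ge\sum_i\varphi\big(E[\hat\lambda(S^{-1})_{ii}]\big)\ge\sum_i\varphi(y_i),\qquad y_i=(1-2/m)\mu_1E\hat\lambda/\sigma_i.$$

As $ER_1\to0$, eventually every $y_i\le1$, so that $\varphi(y_i)\ge y_i^2/2$. Since $n\sum_iy_i^2$ is of exact order $c_n^2a_1^2a_{-2}$, it follows that

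$$c_n^2a_1^2a_{-2}=O(n^{-\delta}). \tag{17}$$

Hence (15) and (16) yield

$$\Delta_\lambda=D_k-(\gamma^*-1)L+O(n^{-\delta}). \tag{18}$$

If (6) holds with SK's sign and remainder $O(n^{-\delta})$, then (18) gives $(\gamma^*+\gamma_k-2)L=O(n^{-\delta})$. Both $\gamma^*$ and $\gamma_k$ tend to $(1-c)^{-2}>1$, so $L=O(n^{-\delta})$. This proves (ii).

If (6) holds with the corrected sign and remainder $O(n^{-\delta})$, then $(\gamma^*-\gamma_k)L=O(n^{-\delta})$. Using $n-p=q+k$, $k\ge1$ and $\theta_2\ge1-4/m$, we find

$$\frac{\gamma^*}{\gamma_k}=\theta_2\,\frac{m-1}{m}\,\frac{(q+k)^2}{q(q-3)}\ge\Big(1-\frac5m\Big)\Big(1+\frac5q\Big)=1+\frac{5(p-5)}{mq}.$$

Thus $L/n=O(n^{-\delta})$, that is, $c_na_1a_{-1}=O(n^{-\delta})$. Together with (17), this proves (i). ■

## 4 Concluding remarks

The proof of the corrected theorem consists of Section 3.1 and the two lemmas below. It replaces both of SK's mixed moment calculations by Lemma A.2, dispenses with the Bai–Yin theorem, and bounds the remainder in expectation. Section 3.2 serves only to show that the hypothesis cannot be weakened.

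For the choice $c_n=n/p$, under (1) and (4) with $k\ge1$, the two corrected expansions hold with bounded remainders exactly when $(\operatorname{tr}\Sigma/p)^2\operatorname{tr}\Sigma^{-2}/p$ is bounded. SK's $C_p$ statistics and their numerical comparisons are not examined here.

## A Appendix

Let $W=G'G$, where $G$ is an $m\times p$ matrix of independent standard normal variables. Suppose that $p/m\to c\in(0,1)$, and put $q=m-p$. We use the formula

$$E(\chi^2_\nu)^t=2^t\,\Gamma(\nu/2+t)/\Gamma(\nu/2)\qquad(t>-\nu/2).$$

In particular, $\|\chi^2_\nu\|_s=O(\nu)$ and $\|1/\chi^2_\nu\|_s=O(1/\nu)$ for fixed $s\ge1$ as $\nu\to\infty$.

**Lemma A.1** *The means $\mu_r=E(W^{-r})_{ii}$ satisfy*

$$\mu_1=\frac1{q-1},\qquad \mu_2=\frac{m-1}{q(q-1)(q-3)}.$$

*Moreover, $\|(W^{-r})_{ii}\|_s=O(m^{-r})$ for $r=1,2,3$ and each fixed $s\ge1$.*

**Proof.** By symmetry take $i=1$. Write $G=(g,G_2)$, $V=G_2'G_2$, $z=V^{-1/2}G_2'g$ and $\xi=g'g-z'z$. Conditioning on $G_2$ shows that $V\sim\mathcal W_{p-1}(I,m)$, $z\sim\mathcal N_{p-1}(0,I)$ and $\xi\sim\chi^2_{q+1}$ are independent. Block inversion gives

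$$W^{-1}=\frac{vv'}{\xi}+\begin{pmatrix}0&0\\0&V^{-1}\end{pmatrix},\qquad v=\begin{pmatrix}1\\-V^{-1/2}z\end{pmatrix}.$$

The first column of $W^{-1}$ is $v/\xi$, and so

$$(W^{-1})_{11}=\frac1\xi,\qquad (W^{-2})_{11}=\frac{1+z'V^{-1}z}{\xi^2},\qquad (W^{-3})_{11}=\frac{(1+z'V^{-1}z)^2}{\xi^3}+\frac{z'V^{-2}z}{\xi^2}.$$

By the orthogonal invariance of $V$, the variable $z'V^{-r}z$ is distributed as the product of the independent variables $z'z\sim\chi^2_{p-1}$ and $(V^{-r})_{11}$.

The first formula gives $\mu_1$ and the bound for $r=1$. Applied to $V$, these give $E[z'V^{-1}z]=(p-1)/q$ and $\|z'V^{-1}z\|_s=O(1)$ for every fixed $s$. The second formula then gives $\mu_2$ and the bound for $r=2$. Applied to $V$, that bound gives $\|z'V^{-2}z\|_s=O(1/m)$. The third formula now gives the bound for $r=3$. ■

**Lemma A.2** *For $r=1,2$ and all $i,j$,*

$$(m-2r)\mu_r\le E[w_{jj}(W^{-r})_{ii}]\le m\mu_r.$$

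**Proof.** The lengths of the columns of $G$ are independent of their directions. Hence $w_{11},\dots,w_{pp}$ are independent $\chi^2_m$ variables, independent of the matrix $C=(w_{il}/\sqrt{w_{ii}w_{ll}})$. With $C^{-1}=(c^{il})$,

$$(W^{-1})_{ii}=\frac{c^{ii}}{w_{ii}},\qquad (W^{-2})_{ii}=\sum_l\frac{(c^{il})^2}{w_{ii}w_{ll}}.$$

Each term has the form $w_{jj}^{-d}F$, where $0\le d\le r$ and $F\ge0$ is independent of $w_{jj}$. Since $E[w_{jj}^{1-d}]=(m-2d)E[w_{jj}^{-d}]$, multiplying the term by $w_{jj}$ multiplies its mean by $m-2d\in[m-2r,m]$. ■
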